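# When constant vaccination is optimal among all time-dependent strategies in SIR meta-population models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least amount of vaccine that gives herd immunity in a meta-population is usually computed for coverages that are constant in time. We determine when this restriction costs nothing. We work in the deterministic SIR model with births, irreducible mixing, $\mathscr R_0>1$ and infection initially present in every sub-population. All strategies are allowed, including pulses, rotation among sub-populations and feedback. Every strategy that eliminates infection can be replaced by a constant one that gives herd immunity, with the same long-run doses in each sub-population, if and only if recovery rates are equal and the mixing matrix is reversible with nonnegative eigenvalues. Under these conditions, doses plus infections accumulate at a long-run rate no smaller than the optimal constant dose rate, whatever the strategy. For this bound the eigenvalue condition can be dropped if each sub-population can sustain transmission by itself. The main tool is a sharp inequality. If $K$ is symmetric and nonnegative and $X(t)$ is diagonal and nonnegative, then the logarithm of the spectral radius of the solution matrix of $J'=X(t)KJ$ is at least the convex envelope of $X\mapsto r(XK)$, evaluated at $\int X\,dt$. We also obtain results on the synchronization of campaigns and on a class of two-level models with migration.

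**Keywords** Meta-population model; Pulse vaccination; Reproduction number; Floquet exponent; Copositive matrix; Optimization problem

## 1 Introduction

An immunization programme must decide whom to vaccinate and when. Meta-population models address the first question through the effective reproduction number $\mathscr R_v$, a function of the coverages of the sub-populations (Cairns 1989; Hill and Longini 2003). Poghotanyan et al. (2018) studied the least number of doses $\eta_*$ for which $\mathscr R_v\le1$. They computed it for two sub-populations and bounded it in general. Using a theorem of Friedland (1981) on inverses of $M$-matrices, they also showed that interior optima lie on a *critical ray*. Convexity of $\mathscr R_v$ holds for all symmetrizable matrices with nonnegative spectrum (Cairns 1989; Delmas et al. 2021), and the ray property holds whenever $\mathscr R_v$ is convex (Delmas et al. 2022).

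These results optimize over constant coverages. They leave open whether $\eta_*$ is the true cost of elimination, because vaccine can also be given in pulses, moved from one group to another, or held back until outbreaks occur. Pulse vaccination has been studied since Agur et al. (1993) and Shulgin et al. (1998). In one homogeneous SIR population its threshold depends only on the mean number of susceptible people, since the linearized equation is scalar. With several sub-populations, the matrices at different times do not commute, and timing matters. Browne et al. (2015) found numerically, for example, that two patches coupled by cross-transmission are best vaccinated simultaneously.

The classical averaging theorems do not settle the question. Fluctuations confined to the diagonal of a cooperative system cannot lower its growth rate (Hutson et al. 2001; Mierczyński 2014, Theorem II.9). With symmetric migration, that rate is also monotone in the frequency (Liu et al. 2022; Katriel 2022). Vaccination, however, rescales whole rows of the transmission matrix. The general bound of Clairambault et al. (2007) then involves geometric time averages, whereas doses determine arithmetic ones. In general cooperative systems, fluctuations can either raise or lower growth (Monmarché et al. 2024).

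We prove an averaging inequality for row scalings of any symmetric nonnegative matrix (Theorem 3.1). It leads to necessary and sufficient conditions for constant vaccination to match every time-dependent strategy in every sub-population: equal recovery rates, and reversible mixing with nonnegative eigenvalues (Theorem 3.2). Under these conditions $\eta_*$ is the true cost of elimination, and in the long run each dose withheld below that level costs at least one infection (Theorem 3.3). The latter conclusions also hold with negative eigenvalues, provided that the threshold point of the critical ray is feasible.

Section 2 sets out the problem. Section 3 contains the main results. Section 4 treats periodic campaigns, two-level models and examples, and Sect. 5 discusses limitations. Three proofs are given in the Appendix.

## 2 Description of the problem

We use the model of Poghotanyan et al. (2018), with general vaccination and possibly unequal recovery rates:

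$$
\begin{aligned}
dS_i&=[\theta N_i-(\lambda_i+\theta)S_i]\,dt-dV_i,\\
I_i'&=\lambda_iS_i-\delta_iI_i,\qquad
\lambda_i=\beta a_i\sum_{j=1}^n c_{ij}I_j/N_j,\qquad i=1,\dots,n.
\end{aligned}\tag{2.1}
$$

Sub-population $i$ has constant size $N_i$, contact rate $a_i$ and recovery rate $\gamma_i$. The entry and exit rate is $\theta$, the probability of transmission is $\beta$, and $\delta_i=\gamma_i+\theta$. All these parameters are positive. The mixing matrix $C=(c_{ij})$ is nonnegative and irreducible, with row sums 1. We write $N=\sum_iN_i$.

The function $V_i(t)$ counts the susceptible people, including entrants, who have been immunized by time $t$. It is nondecreasing and right-continuous, with $V_i(0)=0$, and its jumps are pulses. A *trajectory* is a solution $(S,I,V)$ with $S\ge0$, $I_i(0)>0$ and $S_i(0)+I_i(0)\le N_i$ for all $i$. Then $S_i+I_i\le N_i$ at all times. Our lower bounds hold for every trajectory, so they cover feedback rules. Doses wasted on immune people would only add to the cost.

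Cumulative infections and mean coverages are

$$
Z_i(T)=\int_0^T\lambda_iS_i\,dt,\qquad \bar p_i(T)=\frac{V_i(T)}{\theta N_iT}.
$$

Constant coverage $p\in[0,1]^n$ corresponds to $V_i(t)=p_i\theta N_it$. Its reproduction number is

$$
\mathscr R_v(p)=r\big(\operatorname{diag}(\mathscr R_{0i}(1-p_i))\,C\big),\qquad \mathscr R_{0i}=\beta a_i/\delta_i,
$$

where $r$ denotes the spectral radius. We assume that $\mathscr R_0=\mathscr R_v(0)>1$, fix an initial state, and compare two problems.

**(C)** Minimize $\sum_ip_iN_i$ over $p\in[0,1]^n$, subject to $\mathscr R_v(p)\le1$.

**(D)** Minimize $\liminf_{T\to\infty}\sum_i\bar p_i(T)N_i$ over all trajectories, subject to $I(t)\to0$.

Denote the minimum in (C) by $\eta_*$ and the infimum in (D) by $\eta_{\rm dyn}$. Constant coverage with $\mathscr R_v<1$ eliminates infection, by comparison with the linearized system. Hence $\eta_{\rm dyn}\le\eta_*$.

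The following conditions will be used.

- **(H1)** The recovery rates are equal, so that $\delta_i=\delta$.
- **(H2)** $C$ is reversible: $m_ic_{ij}=m_jc_{ji}$ for some positive numbers $m_i$.
- **(H3)** The eigenvalues of $C$ are real and nonnegative.

The usual balance of contacts, $a_iN_ic_{ij}=a_jN_jc_{ji}$, implies (H2). Poghotanyan et al. assume (H1) and balance. For general $n$ they also assume that $C^{-1}$ has nonpositive off-diagonal entries. This implies (H3), because a symmetric nonsingular $M$-matrix is positive definite.

### 2.1 Notation

Inequalities between vectors or matrices are entrywise. For $x\ge0$ we write $|x|=\sum_ix_i$ and $X=\operatorname{diag}(x)$. The vector of ones is $\mathbf 1$, and a bar denotes a time average.

For a symmetric nonnegative matrix $K=(k_{ij})$ and $x\ge0$, put

$$
\rho(x)=r(XK),\qquad
\check\rho(x)=\inf\Big\{\sum_{l=1}^k\rho(x^l):\ k\ge1,\ x^l\ge0,\ \sum_{l=1}^kx^l=x\Big\}.
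$$

Since $\rho$ is positively homogeneous, $\check\rho$ is its convex envelope on the nonnegative orthant.

If $K$ has positive diagonal, define $\kappa>0$ by

$$
1/\kappa=\min\{z^TKz:\ z\ge0,\ |z|=1\}.
$$

For any minimizer $\xi$, we call $x^*=\kappa\xi$ a *critical point*. By Lemma 3.4(c), the multiples of $x^*$ minimize $\rho$ for given $|x|$. They form a critical ray, whether or not $\rho$ is convex.

Let $B=(\beta a_ic_{ij}/N_j)$. Under (H1) and (H2), the matrix $K$ associated with Model (2.1) is

$$
K=\delta^{-1}DBD^{-1},\qquad D=\operatorname{diag}\big(\sqrt{m_i/(a_iN_i)}\big).\tag{2.2}
$$

It is symmetric and congruent to $(m_ic_{ij})$. It is therefore positive semi-definite exactly when (H3) holds. Moreover, $\mathscr R_v(p)=\rho(x)$ for $x_i=N_i(1-p_i)$. Our last condition concerns this matrix.

- **(H4)** All $c_{ii}$ are positive, and some critical point satisfies $x_i^*\le N_i$ for all $i$.

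## 3 Results for arbitrary strategies

### 3.1 Statements of the main results

**Theorem 3.1** (Averaging inequality) *Let $K$ be symmetric and nonnegative, and let $x:[0,T]\to[0,\infty)^n$ be bounded and measurable. Let $M$ be the matrix that maps $J(0)$ to $J(T)$ for the system $J'=X(t)KJ$. Then*

$$
\log r(M)\ \ge\ \check\rho\Big(\int_0^Tx(t)\,dt\Big).\tag{3.1}
$$

*For each $K$, the function $\check\rho$ is the largest positively homogeneous function with this property. If $K$ is positive semi-definite, then $\check\rho=\rho$.*

In particular, if $K$ is nonnegative and positive semi-definite, then all nonnegative diagonal matrices $X^1,\dots,X^k$ satisfy

$$
r\big(e^{X^kK}\cdots e^{X^1K}\big)\ \ge\ r\big(e^{(X^1+\dots+X^k)K}\big).
$$

**Theorem 3.2** (When timing saves no vaccine)

**(a)** *Assume (H1)–(H3). On any trajectory with $I(t)\to0$, every limit point $p$ of $\bar p(T)$ as $T\to\infty$ lies in $[0,1]^n$ and satisfies $\mathscr R_v(p)\le1$.*

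**(b)** *Assume that at least one of (H1)–(H3) fails. Let $p^0\in(0,1)^n$ satisfy $\mathscr R_v(p^0)=1$. Then there are smooth periodic coverages $p(t)\in(0,1)^n$, uniformly as close to $p^0$ as desired, with the following properties:*

- *their means satisfy $\bar p_i<p_i^0$ for every $i$, and $\mathscr R_v(\bar p)>1$;*
- *the strategy $V_i'=p_i(t)\theta N_i$ gives $I(t)\to0$ exponentially from every initial state.*

Uniform coverage $1-1/\mathscr R_0$ is always an admissible $p^0$. The conclusion of (a) is thus equivalent to (H1)–(H3).

**Theorem 3.3** (Critical number of vaccine doses) *Assume (H1), (H2) and at least one of (H3), (H4). Then every trajectory satisfies, for every $T>0$,*

$$
|V(T)|+|Z(T)|\ \ge\ \theta\eta_*T-N\Big(1+\frac{\theta H}{\delta}\Big),
\qquad H=\max_i\log\frac{N_i}{I_i(0)}.\tag{3.2}
$$

*Consequently $\eta_{\rm dyn}=\eta_*$.*

*Given (H1) and (H2), condition (H4) implies $\eta_*=N-\kappa$, and it holds whenever $\mathscr R_{0i}c_{ii}\ge1$ for all $i$.*

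**Remarks**

(a) The inequality $\mathscr R_{0i}c_{ii}\ge1$ says that contacts within sub-population $i$ are enough to reach the epidemic threshold. When it holds for every $i$ and recovery rates are equal, Theorem 3.3 covers every balanced mixing matrix.

(b) If Problem (C) has a solution $p^*\in(0,1)^n$, then $\eta_{\rm dyn}=\eta_*$ if and only if (H1)–(H3) hold. For necessity, take $p^0=p^*$ in Theorem 3.2(b).

(c) The exchange rate of one infection per dose in (3.2) is attained. Let $p^*$ be an interior solution, put $x_i=N_i(1-p_i^*)$, and choose $v>0$ with $XBv=\delta v$. For small $\varepsilon>0$, the coverage $p_i=p_i^*-\varepsilon\delta v_i/(\theta N_i)$ has the equilibrium $(S,I)=(x,\varepsilon v)$. There $|V(T)|+|Z(T)|=\theta\eta_*T$.

(d) Suppose that $K=EE^T$ with $E\ge0$. Then $E^TJ$ solves a system with the symmetric nonnegative matrix $E^TX(t)E$, and known methods for symmetric cooperative systems apply (see Liu and Lou 2024). Such a factorization exists for Jacquez mixing. It can fail for positive semi-definite $K$ when $n\ge5$, and it never exists for indefinite $K$. Our proof needs no factorization.

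### 3.2 Preliminaries

The next lemma concerns constant coverage only. Parts (a) and (c) are weighted forms of the link between spectral radii and quadratic programs on a simplex (Motzkin and Straus 1965; Wilf 1986). Linear lower bounds for $r(XK)$ go back to Friedland and Karlin (1975).

**Lemma 3.4** *Let $K$ be symmetric and nonnegative.*

**(a)** *Let $u\ge0$ and $w_i=u_i^2$. Then $w\cdot x\le\rho(x)$ for all $x\ge0$ if and only if*

$$
z^TKz\ge(u\cdot z)^2\quad\text{for all }z\ge0.\tag{3.3}
$$

**(b)** *For each $x\ge0$, some such $w$ satisfies $w\cdot x=\check\rho(x)$. If $K$ is positive semi-definite, then $\check\rho=\rho$.*

**(c)** *If $K$ has positive diagonal, then $\check\rho(x)\ge|x|/\kappa$. A critical point satisfies $(Kx^*)_i=1$ whenever $x_i^*>0$, and $\rho(x^*)=1$.*

*Proof* (a) Assume (3.3). The Rayleigh quotient of $X^{1/2}KX^{1/2}$ at $X^{1/2}u$ gives

$$
\rho(x)\,(w\cdot x)\ge(Xu)^TK(Xu)\ge(w\cdot x)^2,
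$$

so $\rho(x)\ge w\cdot x$.

For the converse we may assume $u\ne0$. Since $K\ge0$, it suffices to consider vectors $z$ supported in the support of $u$. Among those with $z\ge0$ and $u\cdot z=1$, let $z$ minimize $z^TKz$, with value $\mu$. The Lagrange condition gives $(Kz)_i=\mu u_i$ whenever $z_i>0$. Put $x_i=z_i/u_i$ for these $i$, and $x_i=0$ otherwise. Then $XKz=\mu z$, and $z$ is positive on the support of $x$. Hence $\mu=\rho(x)\ge w\cdot x=1$.

(b) The function $\check\rho$ is homogeneous and subadditive, hence convex. It is nondecreasing, because $\rho$ is nondecreasing and decompositions can be scaled coordinatewise.

For $x=0$ take $w=0$. Otherwise, restrict $\check\rho$ to the face of the orthant that contains $x$ in its relative interior. Take a subgradient $w$ at $x$ and extend it by zero. Monotonicity gives $w\ge0$. Homogeneity gives $w\cdot x=\check\rho(x)$, and $w\cdot x'\le\check\rho(x')$ on the face. Monotonicity extends this inequality to all $x'\ge0$, and $\check\rho\le\rho$.

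If $K$ is positive semi-definite, then $\rho(x)$ is the largest eigenvalue of $K^{1/2}XK^{1/2}$. It is therefore subadditive, and $\check\rho=\rho$.

(c) Condition (3.3) holds for $u=\kappa^{-1/2}\mathbf 1$. Thus $\rho(x)\ge|x|/\kappa$, and the same bound follows for $\check\rho$. The other assertions follow from the Lagrange condition, as in (a). ∎

### 3.3 Proofs of the lower bounds

The idea is to compare two infection events by the logarithms of the forces of infection at which they occur. On that scale, the order of the events in time can be discarded without losing the sharp constant.

*Proof of Theorem 3.1* By Lemma 3.4, choose $u$ satisfying (3.3) such that, with $w_i=u_i^2$,

$$
w\cdot\int_0^Tx\,dt=\check\rho\Big(\int_0^Tx\,dt\Big)=:\ell .
$$

If $u=0$ there is nothing to prove, since $M\ge{\rm Id}$. Otherwise let $U=\{i:u_i>0\}$. By (3.3), $k_{ii}>0$ for $i\in U$.

Extend $x$ periodically and fix an integer $k\ge1$. Let $J$ be the solution with $J(0)=\mathbf 1$, and put $F=KJ$. For $i\in U$ the function $F_i$ is positive and nondecreasing. Define

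$$
y_i(t)=\log\frac{F_i(t)}{u_i},\qquad y_-=\min_{i\in U}y_i(0),\qquad y_+=\max_{i\in U}y_i(kT).
$$

Since $F'=KXF$, we have

$$
F_i(t)\ge\sum_{j\in U}k_{ij}\int_0^tx_j(\tau)F_j(\tau)\,d\tau .
$$

Multiply by $w_ix_i(t)/F_i(t)$, sum over $i\in U$, and integrate over $[0,kT]$. This gives

$$
k\ell\ge\sum_{i,j\in U}k_{ij}u_iu_j\iint_{0<\tau<t<kT}x_i(t)x_j(\tau)\,e^{y_j(\tau)-y_i(t)}\,d\tau\,dt .
$$

Now use $e^{d}\ge e^{-|d|}$. The resulting integrand is symmetric under the exchange of $(i,t)$ and $(j,\tau)$, so

$$
k\ell\ge\frac12\sum_{i,j\in U}k_{ij}u_iu_j\iint_{[0,kT]^2}x_i(t)x_j(\tau)\,e^{-|y_i(t)-y_j(\tau)|}\,d\tau\,dt.\tag{3.4}
$$

Let $e_+(d)=e^{-d}$ for $d\ge0$, and $e_+(d)=0$ for $d<0$. Direct integration gives

$$
\tfrac12e^{-|y-y'|}=\int_{\mathbb R}e_+(y-\zeta)\,e_+(y'-\zeta)\,d\zeta .
$$

Put $z_i=0$ for $i\notin U$, and

$$
z_i(\zeta)=u_i\int_0^{kT}x_i(t)\,e_+(y_i(t)-\zeta)\,dt\quad(i\in U),\qquad G(\zeta)=u\cdot z(\zeta).
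$$

Then $z(\zeta)\ge0$. From (3.4), (3.3) and $\int e_+=1$ we obtain

$$
k\ell\ge\int_{\mathbb R}z^TKz\,d\zeta\ge\int_{\mathbb R}G^2\,d\zeta,\qquad \int_{\mathbb R}G\,d\zeta=k\ell .
$$

The function $G$ vanishes for $\zeta>y_+$, and it equals $G(y_-)e^{\zeta-y_-}$ for $\zeta\le y_-$. Using $2G-G^2\le1$ on $[y_-,y_+]$, we find

$$
k\ell\le\int_{\mathbb R}(2G-G^2)\,d\zeta\le y_+-y_-+2G(y_-)-\tfrac12G(y_-)^2\le y_+-y_-+2 .
$$

Since $F(kT)=KM^k\mathbf 1$, the right side is at most $\log\|M^k\|$ plus a constant independent of $k$. Divide by $k$ and let $k\to\infty$. Gelfand's formula gives (3.1).

For sharpness, let $x=x^1+\dots+x^k$ with $x^l\ge0$, and hold each $x^l$ for a time $s$. The integral of this schedule is $sx$, and its solution matrix $M_s$ satisfies

$$
\frac1s\log r(M_s)\le\sum_l\frac1s\log\|e^{sX^lK}\|\longrightarrow\sum_l\rho(x^l)\qquad(s\to\infty).
$$

Any positively homogeneous lower bound is therefore at most $\check\rho$. The last assertion is Lemma 3.4(b). ∎

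*Proof of Theorems 3.2(a) and 3.3* Assume (H1) and (H2). Fix a trajectory, and let $\bar S$ be the average of $S$ over $[0,T]$.

The function $e^{\delta t}I(t)$ solves the linear system $J'=\operatorname{diag}(S(t))BJ$. The nonnegative solution matrix $M$ of this system satisfies

$$
MI(0)=e^{\delta T}I(T)\le e^{\delta T+H}I(0).
$$

As $I(0)>0$, it follows that $r(M)\le e^{\delta T+H}$. By (2.2), $M$ is similar to the matrix of Theorem 3.1 with $x=\delta S$. Hence

$$
\check\rho(\bar S)\le1+\frac H{\delta T}.\tag{3.5}
$$

Integrating the first equation of (2.1) gives

$$
V_i(T)+Z_i(T)=\theta T(N_i-\bar S_i)+S_i(0)-S_i(T).\tag{3.6}
$$

If $I(t)\to0$, then $Z_i(T)=I_i(T)-I_i(0)+\delta\int_0^TI_i\,dt=o(T)$. In that case $\bar p_i(T)=1-\bar S_i/N_i+o(1)$. Under (H3) we have $\check\rho=\rho$, so (3.5) and the continuity of $\rho$ prove Theorem 3.2(a).

Next, note that

$$
N-\eta_*=\max\{|x|:\ 0\le x_i\le N_i,\ \rho(x)\le1\}.
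$$

Under (H4), Lemma 3.4(c) shows that this maximum is $\kappa$. Under either (H3) or (H4),

$$
|\bar S|\le(N-\eta_*)\Big(1+\frac H{\delta T}\Big).
$$

Indeed, under (H3) the vector $\bar S/(1+H/(\delta T))$ is admissible in the maximum, by (3.5). Under (H4) we combine (3.5) with $|\bar S|\le\kappa\check\rho(\bar S)$. Summing (3.6) over $i$ now gives (3.2). Since $|Z(T)|=o(T)$ when $I(t)\to0$, we obtain $\eta_{\rm dyn}\ge\eta_*$.

Finally, $k_{ii}=\mathscr R_{0i}c_{ii}/N_i$, and $k_{ii}x_i^*\le1$ by Lemma 3.4(c). Thus (H4) holds if $\mathscr R_{0i}c_{ii}\ge1$ for all $i$. ∎

Theorem 3.2(b) is proved in Appendix A.1.

## 4 Results for periodic campaigns and two-level models

### 4.1 Frequency and synchronization

A *periodic programme* is a solution of (2.1) with $I=0$ in which $S$ is $T$-periodic, $0\le S_i\le N_i$, and $S_i>0$ almost everywhere. Its mean coverage is $\bar p_i=1-\bar S_i/N_i$.

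For $s>0$, let $\Lambda(s)$ be the principal Floquet exponent of

$$
I'=\big(\operatorname{diag}(S(t/s))B-\delta\,{\rm Id}\big)I .
$$

Then $\Lambda(1)$ is the growth rate of an introduced infection. For $s\ge1$, the stretched profile $S(t/s)$ is again a programme with the same mean coverage, because stretching preserves the constraint $dS_i\le\theta(N_i-S_i)\,dt$.

**Theorem 4.1** (Monotonicity in the period) *Assume (H1)–(H3). Then $\Lambda(s)$ is nondecreasing, and*

$$
\lim_{s\to0}\Lambda(s)=\delta\big(\mathscr R_v(\bar p)-1\big).
$$

*It is constant if $S(t)$ lies on one ray from the origin for almost all $t$. If $C$ is invertible, it is strictly increasing in every other case.*

The proof is in Appendix A.2.

**Corollary 4.2** (Synchronization) *Assume (H1)–(H3).*

**(a)** *Among programmes $S_i(t)=x_i\,g(t-t_i)$ that differ only in their phases $t_i$, equal phases minimize $\Lambda(1)$.*

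**(b)** *Assume also that contacts are balanced and all $a_i$ are equal. Replace $\beta$ by $\beta\sigma(t)$, where $\sigma\ge0$ is bounded, measurable and $T$-periodic. Then replacing a programme by $\tilde S_i(t)=N_i|S(t)|/N$ leaves the total doses unchanged at all times and does not increase $\Lambda(1)$.*

*Proof* (a) The phases do not affect $\bar p$, and equal phases keep $S(t)$ on a ray. Apply Theorem 4.1.

(b) The new programme is produced by $\tilde V_i=N_i|V|/N$. Let $\mathbf N=(N_1,\dots,N_n)$. Here $K=B/\delta$ and $K\mathbf N=\mathscr R_0\mathbf 1$. The Cauchy–Schwarz inequality for $K$ gives $z^TKz\ge\mathscr R_0|z|^2/N$. Hence $\check\rho(x)\ge\mathscr R_0|x|/N$, by Lemma 3.4(a). Theorem 3.1 with $x=\delta\sigma S$ yields

$$
\Lambda(1)\ge\delta\big(\mathscr R_0\,\overline{\sigma|S|}/N-1\big).
$$

The new programme stays on the ray through $\mathbf N$ and attains this value. ∎

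Part (a) holds for every $\beta$. It therefore also applies to the periodic reproduction number, which is the factor by which $\beta$ must be divided to make $\Lambda(1)=0$. For direct transmission without migration, this proves the observation of Browne et al. (2015) mentioned in Sect. 1, for any number of patches.

### 4.2 Two-level models

Poghotanyan et al. (2018) identify multi-level structure, such as age and location, as an obstacle to their analysis. We treat one class of such models, in which regions are linked by migration.

Each region $l$ contains the same $n$ groups, with vectors $S^l$ and $I^l$ of susceptible and infectious people. Suppose that

$$
(I^l)'=\beta_l\operatorname{diag}(S^l(t))KI^l+\sum_kA_{lk}I^k.\tag{4.1}
$$

Here $\beta_l>0$, and $K$ is symmetric and nonnegative with positive diagonal. The matrix $A$ describes migration and removal, at rates that may depend on the region but not on the group. It is irreducible, has nonnegative off-diagonal entries, and has spectral abscissa $\alpha(A)<0$. It need not be symmetrizable.

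Let $\sigma^*$ solve the problem with one group per region:

$$
\kappa'=\max\big\{|\sigma|:\ \sigma\ge0,\ \alpha(A+\operatorname{diag}(\beta_l\sigma_l))\le0\big\}.
$$

The maximum exists because the constraint is closed and forces $\beta_l\sigma_l\le-A_{ll}$.

**Theorem 4.3** (Product of critical rays)

**(a)** *Let the functions $S^l\ge0$ be bounded and measurable. If a solution of (4.1) with positive initial data is bounded for $t\ge0$, then*

$$
\limsup_{T\to\infty}\frac1T\int_0^T\sum_l|S^l(t)|\,dt\le\kappa\kappa' .
$$

**(b)** *For $0<c<1$, the constant choice $S^l=c\,\sigma_l^*x^*$ has total $c\kappa\kappa'$, and all solutions of (4.1) then tend to zero.*

Thus the two levels can be optimized separately, and time dependence gives no improvement, provided that constant vaccination can maintain the susceptible numbers in (b). The proof is in Appendix A.3.

### 4.3 Examples

**Jacquez mixing.** For the preferred mixing of Jacquez et al. (1988), with preferences $\epsilon_i\in[0,1)$,

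$$
(a_iN_ic_{ij})=\operatorname{diag}(\epsilon_ia_iN_i)+bb^T/|b|,\qquad b_i=(1-\epsilon_i)a_iN_i .
$$

This matrix is positive semi-definite, so (H2) and (H3) hold. With equal recovery rates, $\eta_{\rm dyn}=\eta_*$ for every $n$, whether the optimum is interior or on the boundary.

**Conditions (H3) and (H4) cannot both be omitted.** Take two otherwise identical groups with $c_{12}=c_{21}=1$. Then

$$
\mathscr R_v=\mathscr R_0\sqrt{(1-p_1)(1-p_2)},\qquad \eta_*=N_1(1-\mathscr R_0^{-2}).
$$

In each period of length $T$, hold $S_1$ at zero for a time $cT$, and vaccinate nobody otherwise. This takes at most $N_1(1+c\theta T)$ doses. Over one period, $|I|$ is multiplied by at most

$$
(1+\delta\mathscr R_0T)\exp\big(\delta T[(1-c)\mathscr R_0-1]\big).
$$

This factor is below 1 if $c>1-1/\mathscr R_0$ and $T$ is large. Hence $\eta_{\rm dyn}\le N_1(1-\mathscr R_0^{-1})<\eta_*$.

## 5 Discussion

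Problem (C) is finite-dimensional, whereas Problem (D) ranges over all histories of vaccination. Under the hypotheses of Theorem 3.3 they have the same value. Formulas and bounds for $\eta_*$, including those of Poghotanyan et al. (2018), then describe the cost of elimination by any strategy. Inequality (3.2) also applies to programmes that do not eliminate infection, and it needs no information about the attractors of the nonlinear system.

Convexity of $\mathscr R_v$ is not enough for this conclusion. Friedland's theorem gives convexity for many non-reversible matrices, and unequal recovery rates only rescale the variables $1-p_i$. In both cases Theorem 3.2(b) improves on every interior threshold allocation. Conversely, under (H1), (H2) and (H4), constant vaccination minimizes total doses even when $\mathscr R_v$ is not convex.

The results have limits. The savings constructed in Theorem 3.2(b) may be small, and we have not determined $\eta_{\rm dyn}$ outside the hypotheses of Theorem 3.3. Latent periods, ageing between groups and mixing matrices that change in time are not covered. Elimination here is deterministic, so any benefit of pulses through stochastic fade-out lies outside the model. Finally, campaigns can reach people whom routine services miss, and our comparison assumes that any coverage at entry is attainable.

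## A Appendix

### A.1 Proof of Theorem 3.2(b)

We use a second-order frequency test, in the spirit of Bittanti et al. (1973), and turn it into an explicit supersolution. Write $\circ$ for the entrywise product and $\Delta=\operatorname{diag}(\delta_i)$.

Put $q^0=\mathbf 1-p^0$, and let $v>0$ be the Perron vector of $\operatorname{diag}(\mathscr R_{0i}q_i^0)C$. The matrix

$$
P_{ij}=\mathscr R_{0i}q_i^0c_{ij}v_j/v_i
$$

is stochastic and irreducible. Let $\pi$ be its stationary distribution. With $I_i=N_iv_iz_i$ and $S_i=N_iq_i^0s_i$, the equation for $I$ becomes

$$
\Delta^{-1}z'+z-s\circ Pz=0.\tag{A.1}
$$

For $g\in\mathbb C^n$ and real $\omega\ne0$, define

$$
f=({\rm i}\omega\Delta^{-1}+{\rm Id}-P)g,\qquad Q(g,\omega)=\operatorname{Re}\langle f,Pg\rangle_\pi,
$$

where $\langle\cdot,\cdot\rangle_\pi$ is the Hermitian inner product with weights $\pi_i$.

*Step 1: if $Q$ is never negative, then (H1)–(H3) hold.* The function $Q$ is affine in $\omega$, so its coefficient of $\omega$ must vanish. Thus $\langle\Delta^{-1}g,Pg\rangle_\pi$ is real for all $g$, which means that

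$$
\pi_iP_{ij}/\delta_i=\pi_jP_{ji}/\delta_j .
$$

Summing over $j$ shows that $(\pi_i/\delta_i)$ is stationary for $P$. By uniqueness it is proportional to $\pi$, which gives (H1).

It follows that $(\pi_iP_{ij})$ is symmetric. We have $\pi_iP_{ij}=v_i\,m_ic_{ij}\,v_j$ with $m_i=\pi_i\mathscr R_{0i}q_i^0/v_i^2$, which gives (H2).

The eigenvalues of $P$ are now real. If $Pg=\tau g$ with $g\ne0$, then $Q=\tau(1-\tau)\langle g,g\rangle_\pi$, so $\tau\ge0$. Hence $(\pi_iP_{ij})$ and $(m_ic_{ij})$ are positive semi-definite, which gives (H3).

*Step 2: a strict supersolution.* By Step 1, choose $g$ and $\omega\ne0$ with $c:=-Q(g,\omega)/2>0$. Put

$$
\mathcal Lz=\Delta^{-1}z'+z-Pz,\qquad z^{(1)}=\operatorname{Re}(ge^{{\rm i}\omega t}),\qquad \phi=\mathcal Lz^{(1)}=\operatorname{Re}(fe^{{\rm i}\omega t}).
$$

The function $\phi\circ Pz^{(1)}+c\mathbf 1$ is the sum of a constant vector and a harmonic of frequency $2\omega$. The constant vector has $\pi$-mean $Q/2+c=0$, so it lies in the range of ${\rm Id}-P$. The matrix $2{\rm i}\omega\Delta^{-1}+{\rm Id}-P$ is invertible, because $P$ is stochastic and $|1+2{\rm i}\omega/\delta_j|>1$ for all $j$. There is therefore a smooth real periodic function $z^{(2)}$ with

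$$
\mathcal Lz^{(2)}=\phi\circ Pz^{(1)}+c\mathbf 1 .
$$

Set

$$
\hat z=\mathbf 1+\varepsilon z^{(1)}+\varepsilon^2z^{(2)},\qquad \hat s=\mathbf 1+\varepsilon\phi+\tfrac12c\,\varepsilon^2\mathbf 1 .
$$

Expansion gives, uniformly in $t$,

$$
\Delta^{-1}\hat z'+\hat z-\hat s\circ P\hat z=\tfrac12c\,\varepsilon^2\mathbf 1+O(\varepsilon^3).\tag{A.2}
$$

For small $\varepsilon>0$, both this expression and $\hat z$ are strictly positive.

*Step 3: the strategy.* Let $q=q^0\circ\hat s$ and $p=\mathbf 1-q-q'/\theta$. Then $p\to p^0$ uniformly as $\varepsilon\to0$, and

$$
\bar p=p^0-\tfrac12c\,\varepsilon^2q^0,\qquad \mathscr R_v(\bar p)=1+\tfrac12c\,\varepsilon^2 .
$$

Fix a small $\varepsilon$. Under this strategy $S_i'\le\theta N_i(1-p_i)-\theta S_i$, and $N_iq_i$ solves the corresponding equation. Thus $S_i\le N_iq_i+N_ie^{-\theta t}$.

By (A.2) and periodicity, there are $\nu>0$ and $t_0$ such that $e^{-\nu t}\hat z(t)$ is a supersolution of (A.1) for $t\ge t_0$, with the actual coefficients $s(t)$. The system is cooperative. Comparison with a multiple of this supersolution gives $I(t)=O(e^{-\nu t})$. ∎

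### A.2 Proof of Theorem 4.1

Put $x(t)=\delta T\,S(Tt)$, which has period 1. Let $M_s$ be the monodromy matrix of $J'=sX(t)KJ$, and let $L(s)=\log r(M_s)$. Then

$$
\Lambda(s)=\frac{L(s)}{sT}-\delta .
$$

The matrix $M_s\ge{\rm Id}+s\bar XK$ is primitive, so $L$ is positive and smooth for $s>0$. The nonnegative matrices $(M_s-{\rm Id})/s$ tend to $\bar XK$ as $s\to0$. Hence $L(s)/s\to\rho(\bar x)$, which gives the stated limit.

We must show that $sL'(s)\ge L(s)$. After absorbing $s$ into $x$, it suffices to take $s=1$. Write $L=L(1)$ and $L'=L'(1)$.

*Step 1: an identity for $L'-L$.* Choose positive solutions on $\mathbb R$ of $J'=XKJ$ and $v'=-KXv$ such that

$$
J(t+1)=e^LJ(t),\qquad v(t+1)=e^{-L}v(t),\qquad v\cdot J\equiv1 .
$$

Put $F=KJ$. Differentiation of the simple Perron root gives $L'=\sum_i\int_0^1x_iv_iF_i\,dt$. Also,

$$
J_j(t)=\int_{-\infty}^tx_jF_j\,d\tau,\qquad v_j(\tau)=\sum_ik_{ij}\int_\tau^\infty x_iv_i\,dt.\tag{A.3}
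$$

For functions $\Psi_{ij}(t,\tau)$ invariant under the shift $(t,\tau)\mapsto(t+1,\tau+1)$, define

$$
[\Psi]=\sum_{i,j}k_{ij}\iint x_i(t)v_i(t)\,x_j(\tau)F_j(\tau)\,\Psi_{ij}(t,\tau)\,d\tau\,dt .
$$

The integral is over a fundamental domain of the shift in $\{\tau<t\}$. We may take either $0\le t<1$ or $0\le\tau<1$. The weight decays exponentially in $t-\tau$, so all integrals below converge absolutely.

By (A.3), both marginals of the weight have density $x_iv_iF_i$. Hence $[1]=L'$, and $[\psi_i(t)-\psi_j(\tau)]=0$ for every bounded 1-periodic $\psi$.

Next write $t-\tau=\int_\tau^td\sigma$, and use the fundamental domain $0\le\sigma<1$ for the triples $\tau<\sigma<t$. By (A.3),

$$
[t-\tau]=\int_0^1v(\sigma)\cdot J(\sigma)\,d\sigma=1 .
$$

Define

$$
h_i=\sqrt{F_iv_i},\qquad y_i=\tfrac12\log(F_i/v_i),\qquad d=y_i(t)-y_j(\tau).
$$

The functions $h_i$ and $y_i(t)-Lt$ are periodic. Therefore $[d]=L$, and

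$$
L'-L=[1-d]=\sum_{i,j}k_{ij}\iint(x_ih_i)(t)\,(x_jh_j)(\tau)\,(1-d)e^{-d}\,d\tau\,dt.\tag{A.4}
$$

*Step 2: the sign.* We have $(1-d)e^{-d}\ge(1-|d|)e^{-|d|}$, with strict inequality for $d<0$. With $\varphi(d)=\operatorname{sgn}(d)e^{-|d|}$, direct integration gives

$$
(1-|y-y'|)e^{-|y-y'|}=\int_{\mathbb R}\varphi(y-\zeta)\varphi(y'-\zeta)\,d\zeta .
$$

Insert these two facts into (A.4), and symmetrize in $(i,t)$ and $(j,\tau)$. The resulting integrand is invariant under $(t,\tau,\zeta)\mapsto(t+1,\tau+1,\zeta+L)$. Taking $0\le\zeta<L$ as the fundamental domain, we obtain

$$
L'-L\ge\frac12\int_0^Lz(\zeta)^TKz(\zeta)\,d\zeta,\qquad z_i(\zeta)=\int_{\mathbb R}x_i(t)h_i(t)\,\varphi(y_i(t)-\zeta)\,dt .
$$

The right side is nonnegative by (H3).

*Step 3: equality.* Suppose that $L'=L$. Whenever $k_{ij}>0$, we must have $y_i(t)\ge y_j(\tau)$ for almost all $\tau<t$. By continuity, symmetry and irreducibility, all the $y_i$ equal one function $y$.

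Substituting $F=he^{y}$ and $v=he^{-y}$ into their differential equations gives

$$
h'+y'h=KXh,\qquad h'-y'h=-KXh .
$$

So $h$ is constant and $KX(t)h=y'(t)h$. If $C$ is invertible, so is $K$, and $x_i(t)=y'(t)(K^{-1}h)_i/h_i$. Thus $x(t)$ lies on one ray almost everywhere. In every other case the derivative of $L(s)/s$ is positive for all $s$.

Finally, if $x(t)$ lies on one ray, the matrices $X(t)K$ commute, and $L(s)=s\rho(\bar x)$. ∎

### A.3 Proof of Theorem 4.3

(a) We use Theorem 3.1 to construct an extremal antinorm, a device from the theory of switched systems (Guglielmi and Protasov 2013). For $J\ge0$, let

$$
\Phi(J)=\inf\ \exp\Big(-\frac1\kappa\sum_{j=1}^k|x^j|\Big)\,\mathbf 1^Te^{X^kK}\cdots e^{X^1K}J,
$$

where the infimum is over $k\ge0$ and $x^1,\dots,x^k\ge0$.

By Theorem 3.1 and Lemma 3.4(c), each matrix product has spectral radius at least $\exp(\sum_j|x^j|/\kappa)$. The sum of its entries is at least as large. Hence

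$$
\min_iJ_i\le\Phi(J)\le|J| .
$$

As an infimum of linear functions, $\Phi$ is concave and positively homogeneous. Its definition also gives $\Phi(e^{tXK}J)\ge e^{t|x|/\kappa}\Phi(J)$ for $t\ge0$.

On the open orthant $\Phi$ is locally Lipschitz, and its one-sided directional derivative $\Phi'(J;\cdot)$ is superadditive. The properties above imply that, for real $c$ and $\tilde J\ge0$,

$$
\Phi'(J;cJ)=c\,\Phi(J),\qquad \Phi'(J;\tilde J)\ge\Phi(\tilde J),\qquad \Phi'(J;XKJ)\ge\frac{|x|}\kappa\Phi(J).
$$

Put $\phi_l(t)=\Phi(I^l(t))$ and $\sigma_l(t)=|S^l(t)|/\kappa$. The functions $\phi_l$ are positive, bounded and locally Lipschitz. By (4.1), almost everywhere,

$$
\phi_l'\ge\beta_l\sigma_l\phi_l+\sum_kA_{lk}\phi_k .
$$

Only the diagonal now depends on time, so the averaging argument of Hutson et al. (2001) applies. Let $\hat\phi_l$ be the geometric mean of $\phi_l$ over $[0,T]$. Divide by $\phi_l$, average, and apply Jensen's inequality to the terms with $k\ne l$. This gives

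$$
\beta_l\bar\sigma_l+\sum_kA_{lk}\frac{\hat\phi_k}{\hat\phi_l}\le\frac1T\log\frac{\phi_l(T)}{\phi_l(0)}\le\frac{c_0}T
$$

for a constant $c_0$. Hence $\alpha(A+\operatorname{diag}(\beta_l\bar\sigma_l))\le c_0/T$. Every limit point of $\bar\sigma$ is thus admissible in the definition of $\kappa'$, which proves (a).

(b) Since $\alpha(A)<0$, we have $\sigma^*\ne0$. By irreducibility, $A+c\operatorname{diag}(\beta_l\sigma_l^*)$ has a negative principal eigenvalue, with an eigenvector $\phi>0$.

Groups with $x_i^*=0$ evolve under $A$ alone, so their infections decay. By Lemma 3.4(c), $\operatorname{diag}(x^*)Kx^*=x^*$. On the remaining groups, $(\phi_lx^*)_l$ is therefore a positive eigenvector of (4.1) with the same negative eigenvalue. The system is block triangular with two stable diagonal blocks, so all its solutions tend to zero. ∎
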